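# Can invertible neural operators be discretized invertibly, and to what order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Puthawala, de Hoop and Lassas proved that diffeomorphisms of a Hilbert space cannot be discretized by finite-dimensional diffeomorphisms that depend continuously on the map, whereas strongly monotone ones can. We show that the impossibility persists without continuity, and that it sets in after one composition of strongly monotone maps. We construct a smooth strongly monotone $H$ such that $H\circ H$ is $(1+\epsilon)$-bilipschitz, yet no injective discretization approximates its first output coordinate on the unit ball, whatever subspaces are used. An open dense set of diffeomorphisms fails in the same way.

Neural operators on $L^2(\mathbb T^d)$ with invertible activation and integral layers do have injective discretizations, and we determine their cost. For one explicit operator, every space of dimension at most $h^{-d}$ satisfies
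$$E_s\,(h+\eta)^{s-1}\ge c\,h^s ,$$
where $E_s$ is its approximation error on $H^s$, $s>1$, and $\eta$ is the least consistency error of an injective discretization. The inequality is sharp for all $h\le\eta\le1$. In particular, the two errors cannot both be better than first order.

## 1 Introduction

A neural operator [3] is defined on a function space but evaluated on a finite-dimensional subspace. In generative models and inverse problems the operator is often invertible by design, and this is useful only if the discretized map is invertible too.

Furuya, Puthawala, de Hoop and Lassas [1] gave two basic results on this requirement. Their no-go theorem says that no continuous functor assigns convergent finite-dimensional diffeomorphisms to all diffeomorphisms of a Hilbert space. The proof follows a path of operators along which the discrete orientation must jump. Their positive result says that the Galerkin compressions of a strongly monotone diffeomorphism are diffeomorphisms, and that they converge weakly, uniformly on balls.

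This leaves three questions. A trained network is one map rather than a path, so can each map be discretized separately? A network has several layers, so does the positive result extend to compositions? Finally, [1, Example 5] observes that piecewise constant spaces accommodate activation functions. Can one do as well with Fourier modes or high-order finite elements? We answer all three in the negative, for the notions of convergence used in [1].

### 1.1 Related work

The closest work is [1]. Its Theorems 2 and 8 assume continuous dependence on the operator, and Theorem 8 also assumes that $\pm I$ are discretized exactly. We remove these assumptions. Its Theorems 3–5 concern compact perturbations of the identity and are compatible with our examples. Injective finite-rank neural operators were studied earlier in [2].

Aliasing in neural operators is formalized in [4], and upper bounds for discretization errors on regular inputs appear in [5, 6]. We prove lower bounds over all subspaces and all injective discretizations, and we know of no earlier bound of this kind. It resembles Godunov's first-order barrier for linear monotonicity-preserving difference schemes [7], although the constraint and the proof differ.

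Several ingredients are classical. The slowly turning spiral is John's [8]. Bounded paths that leave every compact set were used in [9] to show that Rolle's theorem fails in infinite dimensions. Our second example uses additive couplings [10], and Lemma 3 uses the trace argument from the theory of widths [11].

### 1.2 Our contributions

1. We prove a no-go theorem for a single, nearly isometric diffeomorphism and a single output coordinate. The map is the square of a strongly monotone map.
2. We show that this failure is generic among diffeomorphisms.
3. We find the optimal trade-off between consistency and approximation order for invertible neural operators. On Fourier spaces, consistency fails even for a leaky ReLU network.

## 2 Definitions and notation

### 2.1 Injective discretizations

Let $X$ be an infinite-dimensional real Hilbert space. For a finite-dimensional subspace $V$, let $P_V$ be the orthogonal projection, $Q_V=I-P_V$, and $B_V$ the closed unit ball of $V$. A map $F$ is *strongly monotone* if
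$$\langle F(x)-F(x'),x-x'\rangle\ge\alpha\|x-x'\|^2\quad\text{for all }x,x'$$
with some $\alpha>0$. It is *monotone* if this holds with $\alpha=0$.

**Definition 1 (Consistency errors).** Let $\mathrm{Inj}(V)$ be the set of continuous injective maps $B_V\to V$. For continuous $F:X\to X$ and $y\in X$, put
$$\eta(F,V)=\inf_{G\in \mathrm{Inj}(V)}\ \sup_{x\in B_V}\|G(x)-P_VF(x)\|,$$
$$\eta_y(F,V)=\inf_{G\in \mathrm{Inj}(V)}\ \sup_{x\in B_V}|\langle G(x)-F(x),y\rangle| .$$

Approximation by diffeomorphisms in the sense of [1, Definition 1] forces $\eta\to0$ as $V\to X$. The weak property (A′) of [1, Appendix D] forces $\eta_y\to0$ for every $y$. The norm property (A) forces both.

If injectivity were dropped, the choice $G=P_VF$ would make both errors zero once $y\in V$. They therefore measure the cost of injectivity alone.

### 2.2 A class of invertible neural operators

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ we use the norms $\|x\|_{H^s}^2=\sum_k(1+|k|^2)^s|\hat x(k)|^2$.

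**Definition 2 (Invertible neural operator).** An invertible neural operator on $X=L^2(\mathbb T^d;\mathbb R^q)$ is a finite composition of

- activation layers $x\mapsto\sigma\circ x$, where $\sigma$ is a bilipschitz homeomorphism of $\mathbb R^q$;
- bijective affine layers $x\mapsto Ax+\mathcal Kx+b$, where $A\in GL_q(\mathbb R)$, $\mathcal K:L^2\to H^1$ is bounded and linear, and $b\in H^1$.

This includes Fourier neural operators with bilipschitz activations, invertible linear layers and smooth biases. We measure the approximation power of $V\subset X$ by
$$E_s(V)=\sup\{\|Q_Vx\|:\ \|x\|_{H^s}\le1\}.$$
Among spaces of dimension $h^{-d}$, the best possible order of $E_s$ is $h^s$.

## 3 Discretization of a single diffeomorphism

### 3.1 No-go theorem without continuity

We begin with an informal version.

**Theorem 1 (No-go theorem, informal).** *Some composition of two strongly monotone diffeomorphisms has no injective discretizations that converge, even weakly, uniformly on the unit ball.*

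The precise statement places this map in a flow that starts at the identity.

**Theorem 2 (No-go theorem for one diffeomorphism).** *Let $e\in X$ be a unit vector and $0<\epsilon<1/2$. There are $c>0$ and a one-parameter group $(F_a)_{a\in\mathbb R}$ of $C^\infty$ diffeomorphisms of $X$, equal to the identity outside the unit ball, with the following properties for $|a|\le\pi$.*

1. *The maps $F_a$ and $F_a^{-1}$ are $(1+\epsilon)$-Lipschitz, and $\mathrm{Lip}(F_a-I)\le2|a|$.*
2. *For all $x,x'$,*
$$\langle F_a(x)-F_a(x'),x-x'\rangle\ge(\cos a-\tfrac12\sin\epsilon)\|x-x'\|^2 .$$
*In particular, $F_a$ is strongly monotone when $|a|\le\pi/2-\epsilon$.*
3. *If $a\ge\pi/2+\epsilon$, then $\eta_e(F_a,V)\ge c$ for every finite-dimensional $V$ with $\|Q_Ve\|\le c$.*

Theorem 1 follows with $F=F_{\pi/2+\epsilon}=H\circ H$, where $H=F_{\pi/4+\epsilon/2}$. The condition on $V$ holds eventually along every family with $P_V\to I$ strongly, including families chosen with knowledge of $F$.

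The proof is in Appendix A.2, and we outline it here. An injective continuous map of $V$ is open, so its coordinates have no local maxima. We twist $X$ by slightly more than a right angle around a sphere of codimension two. If $V$ passes just outside the sphere, then $\langle F,e\rangle$ has a local maximum on $V$, because the direction of ascent leaves $V$. We then place infinitely many disjoint twists in a bounded set so that every $V$ containing $e$ passes just outside one of the spheres.

This obstruction is unrelated to orientation. Composing a discretization with a reflection that fixes $e$ reverses its orientation and leaves its $e$-coordinate unchanged.

### 3.2 Sharpness and genericity

If $F$ is continuous and monotone, then $P_VF+\delta I$ is injective on $V$ for every $\delta>0$. Hence $\eta(F,V)=0$, and $\eta_y(F,V)=0$ for $y\in V$. Our map $F_{\pi/2+\epsilon}$ is nearly isometric and satisfies the monotonicity inequality with $\alpha=-2\epsilon$. Thus $\alpha=0$ is the exact threshold for the existence of the injective weak approximations in [1, Proposition 1].

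Uniformity on balls is essential. The layerwise Galerkin maps $P_VHP_VH|_V$ are diffeomorphisms by [1, Lemma 1]. Composed with $P_V$, they converge to $H\circ H$ on compact sets, since $H$ is Lipschitz.

The example can be inserted into any diffeomorphism at a small scale.

**Corollary 1.** *Fix $y\ne0$. In the topology of uniform convergence on bounded sets, the maps with*
$$\liminf_{V\to X}\eta_y(F,V)>0$$
*form an open dense subset of the $C^1$ diffeomorphisms of $X$. The limit is over all finite-dimensional subspaces, as in (A′).*

## 4 Quantitative approximation

Activation layers preserve piecewise constant functions, so the operators of Definition 2 can be discretized injectively. We now determine how much approximation power is compatible with doing so.

### 4.1 A first-order barrier

Write $x=(t,u,v)\in L^2(\mathbb T^d;\mathbb R^3)$. Given a $\frac12$-Lipschitz function $\Psi:\mathbb R^2\to\mathbb R$, define $F_\Psi=H_2\circ H_1$ by
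$$H_1(t,u,v)=\big(t,\ u,\ v-\Psi(t,u)\big),$$
$$H_2(t,u,v)=\Big(t-\int_{\mathbb T^d}\big[(1-10^{-4})t+10^{-2}|v|\big],\ u,\ v\Big).$$
Both factors are strongly monotone invertible neural operators, as we check in Appendix A.3.

For the main example, set
$$\Psi_*(2^{-j},y)=\tfrac1{10}\,2^{-j}\sin(2^jy),\qquad j=0,1,2,\dots$$
and interpolate linearly in the first variable. Put $\Psi_*(t,y)=0$ for $t\le0$ and $\Psi_*(t,y)=\Psi_*(1,y)$ for $t\ge1$. This function is $\frac3{10}$-Lipschitz in $t$ and $\frac1{10}$-Lipschitz in $y$. Let $F_*=F_{\Psi_*}$.

**Theorem 3 (Lower bound).** *For $d\ge1$ and $s>1$ there is $c=c(d,s)>0$ with the following property. If $0<h\le1$ and $V\subset L^2(\mathbb T^d;\mathbb R^3)$ is any subspace with $\dim V\le h^{-d}$, then*
$$E_s(V)\,\big(h+\eta(F_*,V)\big)^{s-1}\ge c\,h^s. \tag{1}$$

In particular, $\max\{E_s(V),\eta(F_*,V)\}\ge c'h$, however large $s$ is. If instead $E_s(V)=O(h^s)$, then $\eta(F_*,V)$ stays bounded away from zero as $h\to0$.

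The idea is that $H_1$ turns a well-resolved input into an oscillation nearly orthogonal to $V$. The map $H_2$ measures this oscillation and subtracts its size from a resolved coordinate. The compression $P_VF_*$ discards the oscillation but retains its effect, and so it folds $V$ over itself.

For a fixed family of spaces of optimal order, only one scale of $\Psi_*$ is needed, and a standard architecture suffices.

**Corollary 2.** *Fix $d\ge1$, $s>1$, $C_0>0$ and a leaky ReLU with slope in $(0,1)$. There are $c,h_0>0$ and a three-channel invertible neural operator $F$ such that*
$$\eta(F,V)\ge c\quad\text{whenever}\quad h\le h_0,\quad \dim V\le h^{-d},\quad E_s(V)\le C_0h^s .$$
*The only activation in $F$ is this leaky ReLU, applied componentwise, and its only nonlocal operation is the spatial mean.*

This applies to trigonometric polynomials and, with $s=2$, to piecewise linear finite elements on quasi-uniform meshes.

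### 4.2 Optimality of the barrier

**Theorem 4 (Upper bound).** *Let $1/h$ be a positive integer and $h\le\tau\le1$. There is a space $V\subset L^2(\mathbb T^d;\mathbb R^q)$ of dimension $qh^{-d}$ such that*
$$E_s(V)\le4^sh^s\tau^{1-s}\qquad\text{for all }s\ge1 .$$
*For every invertible neural operator $F$ there are $C_F,h_F>0$, independent of $h$ and $\tau$, with the following property. If $h\le h_F$, then some $C_F$-bilipschitz homeomorphism $F_V$ of $V$ satisfies*
$$\|F_V(x)-F(x)\|\le C_F\,\tau\,(1+\|x\|),\qquad x\in V .$$

Theorems 3 and 4 give the complete trade-off. For $0\le\beta\le1$, consistency of order $h^\beta$ for all invertible neural operators allows approximation of order
$$h^{\,s-\beta(s-1)}$$
on $H^s$, and no better. Mere convergence of the consistency error costs an unbounded factor in $E_s$, which may grow arbitrarily slowly.

## 5 Conclusion

The obstruction to invertible discretization is present in individual, well-conditioned maps, and it appears arbitrarily close to the monotone ones. For neural operators on $L^2$ it takes the form of the sharp inequality (1).

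Our sharp lower bound uses an activation with infinitely many scales. We do not know whether one fixed leaky ReLU network satisfies (1) in the whole range. The trade-off for the weak error $\eta_y$, and for operators on smoother Sobolev spaces, also remains open.

## A Proofs

### A.1 Two auxiliary lemmas

**Lemma 1 (Maximum principle).** *Let $\Omega\subset B_V$ be open in $V$, and let $\Lambda:V\to\mathbb R$ be continuous with no local maximum. Suppose that $x_0\in\Omega$ and that $f:\overline\Omega\to\mathbb R$ satisfies $f\le f(x_0)-\gamma$ on $\partial\Omega$. Then every $G\in\mathrm{Inj}(V)$ satisfies*
$$\sup_{\overline\Omega}|\Lambda\circ G-f|\ge\gamma/2 .$$

*Proof.* By Brouwer's invariance of domain, $G(\Omega)$ is open in $V$. Hence $\Lambda\circ G$ attains its maximum over the compact set $\overline\Omega$ at some $x_1\in\partial\Omega$. Therefore
$$\gamma\le f(x_0)-f(x_1)\le(f-\Lambda\circ G)(x_0)+(\Lambda\circ G-f)(x_1).\qquad\square$$

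We use the following facts about subspaces $V,W$ of equal finite dimension [12]. If $\theta\le\pi/2$ is their largest principal angle, then $\|P_V-P_W\|=\|Q_WP_V\|=\sin\theta$. Moreover, some orthogonal operator $U$ on $X$ satisfies $UW=V$ and $\|U-I\|=2\sin(\theta/2)\le2\sin\theta$.

**Lemma 2 (Change of subspace).** *Let $F$ be Lipschitz and $\|P_V-P_W\|\le\gamma<1$. With $U$ as above,*
$$\|F(Ux)-UF(x)\|\le2\gamma\big(\|F(0)\|+2\,\mathrm{Lip}(F)\|x\|\big), \tag{2}$$
*and $|\eta(F,V)-\eta(F,W)|\le2\gamma\big(\|F(0)\|+2\,\mathrm{Lip}(F)\big)$.*

*Proof.* For (2), add and subtract $F(x)$. The second claim follows because conjugation by $U$ gives $\eta(F,V)=\eta(U^{-1}FU,W)$. $\square$

### A.2 Proofs from Section 3

#### Proof of Theorem 2

**Step 1: a planar twist.** Put $\delta=\sin\epsilon/(4\pi)<1/4$. Choose a smooth $\vartheta:[0,\infty)\to[0,1]$ and $\rho_0\in(0,\delta)$ with
$$\vartheta=1\text{ on }[0,\rho_0],\qquad \vartheta=0\text{ on }[\delta,\infty),\qquad|\rho\,\vartheta'(\rho)|\le\delta .$$
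A smooth step function of a sufficiently small multiple of $\log(\rho/\delta)$ has these properties.

Let $R_\theta$ be the counterclockwise rotation of $\mathbb R^2$ by $\theta$, and set
$$g_a(z)=\big(g_a^1(z),g_a^2(z)\big)=R_{a\vartheta(|z|)}z .$$
These maps preserve $|z|$, so they form a group. They satisfy
$$|g_a(z)-z|\le|a|\delta,\qquad\|Dg_a(z)-R_{a\vartheta(|z|)}\|\le|a|\delta. \tag{3}$$

**Step 2: a twist around a sphere.** Write $X=\mathbb Re\oplus Y$ with $Y=e^\perp$. For $x=(t,u)$ put $z(x)=(t,\|u\|-1)$. Where $|z(x)|<1$, let $\omega=u/\|u\|$ and define
$$T_a(t,u)=\big(g_a^1(z),\ (1+g_a^2(z))\,\omega\big).$$
Extend $T_a$ by the identity. This gives a group of smooth diffeomorphisms supported in the tube $\mathcal T=\{|z(x)|\le\delta\}$.

At a point of $\mathcal T$, the derivative $DT_a$ acts as $Dg_a(z)$ on the span of $e$ and $\omega$. On the orthogonal complement it is multiplication by $(1+g_a^2(z))/(1+z_2)$. By (3), at every $x\in X$,
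$$\|DT_a(x)-O\|\le2|a|\delta, \tag{4}$$
where $O=O(a,x)$ rotates one plane by an angle of size at most $|a|$ and fixes its orthogonal complement.

**Step 3: placing the twists.** Put $\gamma=\frac12\rho_0\sin\epsilon$ and fix an integer $m\ge16/\gamma$. Choose orthonormal $y_1,y_2,\ldots\in Y$. Let $p:[0,\infty)\to Y$ be affine between consecutive integers, with $p(0)=0$ and $p(j)=5y_j$. Its speed is less than $8$. For $k\ge0$ define
$$p_k=p(k/m),\qquad t_k=(k\bmod 2m)\in\{0,\dots,2m-1\}.$$
Then $\|p_{k+1}-p_k\|\le\gamma/2$.

The tubes $\mathcal T_k=(t_k,p_k)+\mathcal T$ are at distance at least $1/2$ from each other. This is clear when $t_k\ne t_l$. If $t_k=t_l$ and $k<l$, then $l\ge k+2m$. In that case $p_k\perp p_l$ and $\|p_l\|\ge5/\sqrt2$, so the distance is at least $5/\sqrt2-2(1+\delta)>1$.

Let $\Phi_a$ act on each $\mathcal T_k$ as the translated copy of $T_a$, and as the identity elsewhere. The separation makes $(\Phi_a)$ a group of smooth diffeomorphisms. All tubes lie in the ball of radius $R=2m+7$. Define $F_a(x)=\Phi_a(Rx)/R$.

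The derivative of $F_a$ satisfies (4). For $|a|\le\pi$ we have
$$2|a|\delta\le\tfrac12\sin\epsilon,\qquad\|O-I\|\le|a|,\qquad\langle O\xi,\xi\rangle\ge\cos a\,\|\xi\|^2\quad(\xi\in X).$$
Integration along segments, together with $F_a^{-1}=F_{-a}$, proves claims 1 and 2.

**Step 4: subspaces containing $e$.** Let $\pi/2+\epsilon\le a\le\pi$, and let $V=\mathbb Re\oplus V'$ with $V'\subset Y$ finite-dimensional. The numbers $d_k=\mathrm{dist}(p_k,V')$ start at $0$ and change by at most $\gamma/2$ at each step. Also $d_{jm}\to5$, because $P_{V'}y_j\to0$. Hence some $k$ satisfies
$$1\le d_k\le1+\gamma/2 .$$

For $x\in V$, now write $z=z(x-(t_k,p_k))$. Then $z_2\ge d_k-1\ge0$ throughout $V$. Choose $\rho\in(\rho_0,\delta)$ with $a\vartheta(\rho)=\pi/2$, and put
$$\Omega=\{x\in V:|z|<\rho\}\subset\mathcal T_k .$$
On $\partial\Omega$ the twist is a quarter turn, so
$$\langle\Phi_a(x),e\rangle=t_k-z_2\le t_k .$$
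At $x_0=(t_k-\rho_0/2,\ P_{V'}p_k)$ we have $z=(-\rho_0/2,\ d_k-1)$ and $|z|\le\rho_0$. Thus $x_0\in\Omega$ and
$$\langle\Phi_a(x_0),e\rangle=t_k-\tfrac12\rho_0\cos a-(d_k-1)\sin a\ge t_k+\gamma/2 .$$

After division by $R$, we obtain an open set $\Omega_V\subset B_V$ and a point $x_V\in\Omega_V$ with
$$\langle F_a(x),e\rangle\le\langle F_a(x_V),e\rangle-2c_0\quad\text{on }\partial\Omega_V,\qquad c_0=\frac\gamma{4R}. \tag{5}$$
Lemma 1 with $\Lambda=\langle\cdot,e\rangle$ gives $\eta_e(F_a,V)\ge c_0$.

**Step 5: subspaces close to $e$.** Put $c=c_0/4$ and suppose $\|Q_Ve\|\le c$. Choose an orthogonal $U$ with $Ue=P_Ve/\|P_Ve\|$ and $\|U-I\|\le2c$. Then $W=U^{-1}V$ contains $e$.

For $G\in\mathrm{Inj}(V)$, the map $\tilde G=\|P_Ve\|\,U^{-1}GU$ lies in $\mathrm{Inj}(W)$ and satisfies $\langle\tilde G(x),e\rangle=\langle G(Ux),e\rangle$. On $B_W$ we have $\|F_a(Ux)-F_a(x)\|\le3c$. Hence
$$\eta_e(F_a,V)\ge\eta_e(F_a,W)-3c\ge c.\qquad\square$$

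#### Proof of Corollary 1

For every $V$, the quantity $\eta_y(F,V)$ is $\|y\|$-Lipschitz in $F$ with respect to the supremum distance on the unit ball. This proves openness.

For density, let $S$ be a $C^1$ diffeomorphism. Write $DS(0)^*y=\kappa e$ with $\kappa>0$ and $\|e\|=1$. Take $F=F_\pi$ from Theorem 2 for this $e$, and put
$$S_\lambda(x)=S\big(\lambda F(x/\lambda)\big).$$
The map $F$ preserves the unit ball and fixes its complement pointwise. Hence the diffeomorphisms $S_\lambda$ converge uniformly to $S$ as $\lambda\to0$. By Fréchet differentiability,
$$\langle S_\lambda(\lambda x),y\rangle=\langle S(0),y\rangle+\kappa\lambda\langle F(x),e\rangle+o(\lambda)$$
uniformly for $\|x\|\le1$.

Take $\lambda\le1$ so small that the remainder has size at most $\kappa\lambda c_0/2$, and let $V$ contain $e$ and $y$. By (5), the value of $\langle S_\lambda,y\rangle$ at $\lambda x_V$ exceeds its values on $\lambda\,\partial\Omega_V$ by at least $\kappa\lambda c_0$. Lemma 1 with $\Lambda=\langle\cdot,y\rangle$ gives $\eta_y(S_\lambda,V)\ge\kappa\lambda c_0/2$ for all such $V$. $\square$

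### A.3 Proofs from Section 4.1

Here $X=L^2(\mathbb T^d;\mathbb R^3)$, the vector $e$ is the constant function $(1,0,0)$, and $\bar t=\langle x,e\rangle$ is the mean of $t$. Put $\tau_0=1/(4\pi d)$.

We first check the stated properties of the two factors. The map $H_1$ is an activation layer, and it is strongly monotone because $\mathrm{Lip}(H_1-I)\le1/2$. With $x^\perp=x-\bar te$,
$$H_2(x)=x^\perp+\big(10^{-4}\bar t-10^{-2}\|v\|_{L^1}\big)e .$$
If $\alpha$ and $\beta$ are the lengths of the components of $x-x'$ parallel and orthogonal to $e$, then
$$\langle H_2(x)-H_2(x'),x-x'\rangle\ge10^{-4}\alpha^2-10^{-2}\alpha\beta+\beta^2\ge\tfrac12(10^{-4}\alpha^2+\beta^2).$$
So $H_2$ is strongly monotone, and $\mathrm{Lip}(F_\Psi)\le3$. The proof of Corollary 2 below writes $H_2$ as a composition of the layers in Definition 2.

**Lemma 3 (An unresolved oscillation).** *Let $h\le\tau\le\tau_0$ and $\dim V\le h^{-d}$. There is a smooth $u_0:\mathbb T^d\to[-\frac14,\frac14]$ with $\|u_0\|_{H^s}\le C_{d,s}(\tau/h)^s$ such that $w=\sin(u_0/\tau)$ satisfies*
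$$\|w\|_{L^1}\ge0.62,\qquad\|P_V(0,0,w)\|\le0.02 .$$

*Proof.* Put $m=\lfloor\tau_0/\tau\rfloor\ge\tau_0/(2\tau)$ and $M=\lceil10^4/(mh)\rceil\le C_d\,\tau/h$. Divide the torus into $M^d$ equal cubes $D_i$, each with a rescaled coordinate $\xi\in[-\frac12,\frac12]^d$. Fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ outside a set of measure $1/40000$.

Independently for each cube, choose a uniform sign $\varepsilon_i$ and an independent uniform vector $k_i\in\{1,\dots,m\}^d$. On $D_i$ define
$$u_0=2\pi\tau\,\varepsilon_i\,\zeta(\xi)\,k_i\cdot\xi,\qquad\tilde w=\varepsilon_i\sin(2\pi k_i\cdot\xi).$$
Then $|u_0|\le\pi\tau dm\le1/4$, and the derivatives of $u_0$ of order $\ell$ are bounded by $C_{d,\ell}M^\ell$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives the $H^s$ bound. Also $\|\tilde w\|_{L^1}=2/\pi$ and $\|w-\tilde w\|_{L^2}\le0.01$.

The functions $\varphi_{i,k}=\big(0,\,0,\,\sqrt{2M^d}\,\mathbf 1_{D_i}\sin(2\pi k\cdot\xi)\big)$ are orthonormal. The random signs remove the cross terms, so Bessel's inequality gives
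$$\mathbb E\|P_V(0,0,\tilde w)\|^2=\frac1{2(mM)^d}\sum_{i,k}\|P_V\varphi_{i,k}\|^2\le\frac{\dim V}{2(mM)^d}\le10^{-4}.$$
Some choice therefore has $\|P_V(0,0,\tilde w)\|\le0.01$, and both claims about $w$ follow. $\square$

Call $\Psi$ *$\tau$-admissible* if it is $\frac12$-Lipschitz, $\Psi(0,\cdot)=0$, and
$$\Big|\Psi(\tau,y)-\frac\tau{10}\sin\frac y\tau\Big|\le\frac\tau{1000}\qquad\text{for }|y|\le\tfrac14 .$$

**Proposition 1 (Obstruction at one scale).** *There is $c_1=c_1(d,s)>0$ with the following property. Let $h\le\tau\le\tau_0$, let $\Psi$ be $\tau$-admissible, and let $\dim V\le h^{-d}$. If $E_s(V)\le c_1h^s\tau^{1-s}$, then $\eta(F_\Psi,V)\ge10^{-5}\tau$.*

*Proof.* First assume that $e\in V$ and that the weaker bound $E_s(V)\le2c_1h^s\tau^{1-s}$ holds. Write $P=P_V$, and let $\Pi$ be the orthogonal projection onto $V\cap e^\perp$. Take $u_0$ from Lemma 3 and put
$$x^0=(0,u_0,0),\qquad x^\tau=(\tau,u_0,0),\qquad x_0=Px^0\in e^\perp .$$
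If $c_1$ is small enough, then
$$\beta:=\|x^0-x_0\|\le2c_1C_{d,s}\,\tau\le\tau/800 .$$

Define
$$N(x)=(0,0,\Psi(t,u)),\qquad r(x)=\|v-\Psi(t,u)\|_{L^1},\qquad\Delta(x)=\|\Pi x-PN(x)-x_0\|.$$
The map $N$ is $\frac12$-Lipschitz and $r$ is $2$-Lipschitz. Admissibility and Lemma 3 give
$$N(0)=N(x^0)=0,\quad r(x^0)=0,\quad\|PN(x^\tau)\|\le0.003\,\tau,\quad r(x^\tau)\ge0.061\,\tau. \tag{6}$$

On $V$, consider
$$\Lambda(y)=10^4\langle y,e\rangle-400\|\Pi y-x_0\| .$$
This function is $10400$-Lipschitz. It has no local maximum, since it strictly increases in the direction $e$. Because $N(x)\perp e$, we have $\Pi F_\Psi(x)=\Pi x-PN(x)$, and therefore
$$f(x):=\Lambda(PF_\Psi(x))=\bar t-100\,r(x)-400\,\Delta(x).$$

Let $\Omega=\{x\in V:|\bar t|<\tau,\ \Delta(x)<\tau\}$. For $x\in\Omega$,
$$\|x\|\le|\bar t|+\Delta(x)+\|x_0\|+\|N(x)\|\le2\tau+\tfrac14+\tfrac12\|x\| .$$
Since $\tau<1/8$, this gives $\Omega\subset B_V$. By (6), $r(x_0)\le2\beta$ and $\Delta(x_0)\le\beta/2$. Hence $x_0\in\Omega$ and
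$$f(x_0)\ge-400\beta\ge-\tau/2 .$$

We claim that $f\le-\tau$ on $\partial\Omega$. This is immediate where $\bar t=-\tau$ or $\Delta=\tau$. Where $\bar t=\tau$, we have $x-x^\tau=\Pi x-x^0$, so
$$\|x-x^\tau\|\le\Delta(x)+\beta+\|PN(x^\tau)\|+\tfrac12\|x-x^\tau\| .$$
Together with (6), this yields
$$r(x)\ge r(x^\tau)-2\|x-x^\tau\|\ge0.061\,\tau-4\big(\Delta(x)+\beta+0.003\,\tau\big)\ge0.04\,\tau-4\Delta(x).$$
Thus $f(x)\le-3\tau$ there, which proves the claim. Lemma 1 with $\gamma=\tau/2$ now gives
$$\eta(F_\Psi,V)\ge\frac{\tau}{4\cdot10400}\ge2\cdot10^{-5}\tau. \tag{7}$$

For general $V$, note that $\|Q_Ve\|\le E_s(V)\le c_1\tau<1$. The space $W=\mathbb Re\oplus(V\cap e^\perp)$ has the same dimension as $V$, and $\|P_V-P_W\|=\|Q_Ve\|$. Hence $E_s(W)\le2E_s(V)$, and (7) applies to $W$. Since $F_\Psi(0)=0$, Lemma 2 gives
$$\eta(F_\Psi,V)\ge(2\cdot10^{-5}-12c_1)\,\tau .$$
This is at least $10^{-5}\tau$ when $c_1$ is small. $\square$

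#### Proof of Theorem 3

Write $\eta=\eta(F_*,V)$. Let $\tau$ be the smallest number of the form $2^j$, $j\in\mathbb Z$, that exceeds $h+10^5\eta$. Then $\tau\le2\cdot10^5(h+\eta)$.

Suppose $\tau\le\tau_0$. The function $\Psi_*$ is $\tau$-admissible and $\eta<10^{-5}\tau$. Proposition 1 therefore forces $E_s(V)>c_1h^s\tau^{1-s}$, which gives (1).

Suppose $\tau>\tau_0$. Then $h+\eta$ is bounded below by a positive constant depending only on $d$. By counting dimensions, some nonzero trigonometric polynomial with frequencies of size at most $C_d/h$ is orthogonal to $V$. Thus $E_s(V)\ge c_{d,s}h^s$, which again gives (1). $\square$

#### Proof of Corollary 2

Fix $\tau\le\tau_0$ with $C_0\le c_1\tau^{1-s}$. Let $\phi$ be a piecewise linear interpolant of $\tau\cos(y/\tau)/(20\sin1)$ on $[-1,1]$, extended by constants. Put
$$\Psi(t,y)=\phi(y-t)-\phi(y+t).$$
Then $\Psi(0,\cdot)=0$ and $\mathrm{Lip}(\Psi)\le2\sqrt2/(20\sin1)<1/2$. The identity $\cos(\theta-1)-\cos(\theta+1)=2\sin1\sin\theta$ shows that $\Psi$ is $\tau$-admissible when the interpolation is fine enough. Proposition 1 gives the required bound for $F=F_\Psi$, with $h_0=\tau$.

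It remains to realize $F_\Psi$ in the stated architecture. Let $\sigma(y)=\max(y,\alpha y)$, with $0<\alpha<1$, be the leaky ReLU. Since $\sigma^{-1}(y)=-\sigma(-y)/\alpha$, one activation layer between two diagonal matrices applies any chosen pattern of $\sigma$ and $\sigma^{-1}$ to the channels. Two such layers apply $\sigma\circ\sigma$, or its inverse, to one channel and fix the others. Moreover,
$$\sigma(\sigma(y))=\tfrac12(1+\alpha^2)\,y+\tfrac12(1-\alpha^2)\,|y| .$$

Now apply $\sigma\circ\sigma$ to a channel $y$, add a multiple of the result or of its mean to another channel, and undo $\sigma\circ\sigma$. A further linear shear cancels the term linear in $y$. In this way we can add any multiple of $|y|$ or of $\int|y|$ to another channel, using only invertible layers.

The map $H_2$ multiplies the mean of $t$ by $10^{-4}$ and then applies one such shear. The function $\phi$ is a constant plus a finite sum $\sum_i a_i|y-b_i|$. Hence $H_1$ is a composition of the shears $v\mapsto v\pm a_i|u\pm t-b_i|$. Each has the above form after an invertible affine change of channels. $\square$

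### A.4 Proof of Theorem 4

Let $W$ be the space of $\mathbb R^q$-valued functions that are constant on the cubes of the uniform mesh of size $h$. Poincaré's inequality on each cube gives
$$\|Q_Wx\|\le\frac h\pi\|\nabla x\|. \tag{8}$$
Let $S$ be the space of $\mathbb R^q$-valued trigonometric polynomials with frequencies $|k|\le M:=\tau/(4h)$. By (8), $\|Q_Wx\|\le\frac\tau2\|x\|$ on $S$. Define
$$V=S\oplus(W\cap S^\perp).$$

The projection $P_W$ is injective on $S$, and $W\cap S^\perp$ is the orthogonal complement of $P_WS$ in $W$. Hence $\dim V=\dim W=qh^{-d}$. The two summands of $V$ are orthogonal and $Q_W$ vanishes on the second, so
$$\|P_V-P_W\|=\|Q_WP_V\|\le\tau/2. \tag{9}$$

If $\|x\|_{H^s}\le1$, then $r=Q_Sx$ satisfies $\|r\|\le M^{-s}$ and $\|\nabla r\|\le2\pi M^{1-s}$. Since $S\subset V$, estimates (8) and (9) give
$$\|Q_Vx\|=\|Q_Vr\|\le2hM^{1-s}+\tfrac\tau2M^{-s}=4^sh^s\tau^{1-s}.$$

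Now let $F$ be an invertible neural operator. Its activation layers map $W$ bijectively onto itself. In each affine layer, replace $\mathcal K$ by $P_W\mathcal K$ and $b$ by $P_Wb$. By (8), both change by $O(h)$ in norm. For small $h$ the modified layers are therefore uniformly bilipschitz. They map $W$ injectively into itself, and hence onto itself.

The composition of the modified layers restricts to a homeomorphism $F_W$ of $W$, with bilipschitz constants independent of $h$. Replacing the layers one at a time shows that
$$\|F_W(x)-F(x)\|\le C_F\,h\,(1+\|x\|),\qquad x\in W .$$

Let $U$ be the orthogonal operator of Lemma 2, with $UW=V$, and put $F_V=UF_WU^{-1}$. It has the same bilipschitz constants as $F_W$. For $x\in W$, estimates (2) and (9) and the inequality $h\le\tau$ give
$$\|F_V(Ux)-F(Ux)\|\le\|F_W(x)-F(x)\|+\|UF(x)-F(Ux)\|\le C_F\,\tau\,(1+\|x\|),$$
after enlarging $C_F$. $\square$
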